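# THE FIXED WEIGHT IN MULTIOBJECTIVE SYMMETRIC DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality theorems for multiobjective symmetric programs compare primal and dual points which carry the same weight vector. We show that in two wide classes of dual pairs this is forced. Assume that each side has at least two variables, that weak duality holds for all smooth convex-concave kernels, and that every strongly convex-concave quadratic kernel has a Pareto saddle point whose payoff is a value of both problems. If the primal uses only the section $K(x,\cdot)$, the dual only $K(\cdot,v)$, and lowering the kernel by a constant does not worsen the primal, then a single weight, independent of the kernel, governs all values. If both problems use only the germ of $K$ at a point, a single weight governs all joint solutions of strongly convex-concave kernels. We also treat unconstrained, Souslin-definable pairs with $p$ objectives and at least $p-1$ variables on each side which use finitely many sections, or finitely many germs. For these, weak duality implies that a generic strongly convex-concave kernel has only a meagre set of weights whose saddle values are common values.

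## 1. INTRODUCTION

Symmetric duality goes back to Dorn [5] and to Dantzig, Eisenberg and Cottle [4], and self duality for skew symmetric kernels to Mond and Cottle [14]. Weir and Mond [18] introduced Wolfe and Mond-Weir type pairs for a vector kernel $K(x,y)$. Gulati, Husain and Ahmed [7] proved duality theorems for such pairs under invexity. Many variants have followed; see for instance [12, 19].

In [7] the weight $\lambda$ is a variable of both problems. Yet weak duality is proved only for points with the same $\lambda$, and strong duality gives efficiency only in the dual problem with $\lambda$ frozen. What one wants is a pair in which every primal value can be compared with every dual value, and whose common solutions describe the trade-off between the objectives. Can a better choice of objectives and constraints achieve this?

We answer this without prescribing any formula for the two problems. We prescribe only which information about $K$ they may use.

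- Theorem 1 treats pairs which use one section of $K$ on each side. Under weak duality, a minimal form of strong duality and a mild condition on constant shifts, every such pair is governed by one fixed weight. If its values are also local, it cannot improve on the Wolfe pair with that weight.
- Theorem 2 treats pairs which use arbitrary derivatives of $K$ at one point. Here weak and strong duality alone force a fixed weight on the joint solutions.
- Theorem 3 shows that, for definable unconstrained pairs, finitely many sections or finitely many points do not recover the trade-off among the saddle values of a generic kernel.
- Theorem 4 shows that, for sectional pairs which commute with constant shifts, strong duality for skew symmetric kernels already forces the fixed weight.

Theorems 1, 2 and 4 need two variables on each side, and assume no continuity or measurability of the pair. Convex functions are invex, so the results apply to any theory whose weak duality theorem covers invex kernels.

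Difficulties with a vector minimax theorem have been known since Blackwell [2] and Shapley [17]; see also [3, 15]. That work examines particular solution concepts. Reflexive vector dualities have been obtained by changing the kind of object optimised: matrices in [6], set-valued maps in [10], and a different ordering cone in [9] (compare [8, Remark 7.3]). In [20, Theorem 7.1] the minimax equality for a given continuous scalar evaluator is related to weak betweenness. We assume no evaluator, and derive a linear one. Our conclusion resembles Roberts' theorem [16] on affine maximisers in social choice. Splicing a primal solution for one kernel with a dual solution for another is the cut-and-paste method of communication complexity [13].

## 2. PREREQUISITES

Let $p\ge2$. Let $C\subset R^p$ be a closed convex pointed cone with an interior point $e$, and put
$$\Lambda=\{\lambda\in C^*:\lambda^Te=1\},\qquad \pi_\lambda s=s-(\lambda^Ts)e .$$
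We write $z\le z'$ if $\lambda^Tz\le\lambda^Tz'$ for all $\lambda\in\Lambda$, and $z<z'$ if all these inequalities are strict. The usual case is $C=R^p_+$, $e=(1,\dots,1)^T$.

Let $X\subset R^n$ and $Y\subset R^m$ be closed convex sets with nonempty interiors $X^\circ,Y^\circ$. A *kernel* is a $C^\infty$ map $K:R^n\times R^m\to R^p$, with Jacobian matrices $K_x,K_y$. A vector function is convex, concave or convex-concave if all its combinations with weights in $\Lambda$ are. A kernel is *strongly* convex-concave if, for some $\gamma>0$ and all $\lambda\in\Lambda$,
$$\nabla_{xx}(\lambda^TK)\succeq\gamma I,\qquad\nabla_{yy}(\lambda^TK)\preceq-\gamma I .$$
In that case $\lambda^TK$ has exactly one saddle point on $X\times Y$.

DEFINITION 1: A point $(x,y)\in X\times Y$ is a *Pareto saddle point* if there is no $u\in X$ with $K(u,y)<K(x,y)$ and no $v\in Y$ with $K(x,v)>K(x,y)$.

For convex-concave $K$, separation shows that this holds exactly when $x$ minimises $\mu^TK(\cdot,y)$ and $y$ maximises $\lambda^TK(x,\cdot)$ for some $\mu,\lambda\in\Lambda$. The two weights may differ.

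DEFINITION 2: A *sectional pair* assigns a set $P(x,h)\subset R^p$ to each $x\in X$ and smooth concave $h:R^m\to R^p$. It assigns a set $D(v,g)\subset R^p$ to each $v\in Y$ and smooth convex $g:R^n\to R^p$. The sets may be empty. A convex-concave kernel then gives two problems.

PRIMAL PROBLEM. Minimise $z$ subject to $x\in X$, $z\in P(x,K(x,\cdot))$.

DUAL PROBLEM. Maximise $z$ subject to $v\in Y$, $z\in D(v,K(\cdot,v))$.

Feasible vectors $z$ are called primal and dual *values*. A *joint solution* is a Pareto saddle point $(x,y)$ with
$$K(x,y)\in P(x,K(x,\cdot))\cap D(y,K(\cdot,y)).$$

Multipliers and other auxiliary variables are absorbed in $P$ and $D$. For example, on nonnegative orthants the Wolfe primal of [7, Remark 1] has
$$P(x,h)=\{h(y)-[y^T\nabla(\lambda^Th)(y)]e:\ y\in R^m,\ \lambda>0,\ \lambda^Te=1,\ \nabla(\lambda^Th)(y)\le0\},$$
where the last inequality is componentwise. Mond-Weir pairs, second order pairs built from $\nabla_{yy}$ and $\nabla_{xx}$, and the minimax problems of [15] are also sectional.

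We use the following conditions.

**(W)** For no convex-concave kernel is there a primal value $z$ and a dual value $z'$ with $z<z'$.

**(N)** If $z\in P(x,h)$ and $c>0$, then $P(x,h-c)$ contains a vector $\le z$.

**(S1)** Every strongly convex-concave quadratic kernel has a joint solution.

**(S2)** For every strongly convex-concave quadratic kernel the values are bounds, and there is no gap. That is:

- no primal value at $x$ is $<K(x,v)$ for any $v\in Y$;
- no dual value at $v$ is $>K(x,v)$ for any $x\in X$;
- for all $z\in R^p$ and $\epsilon>0$ there is a primal value $\le z+\epsilon e$ or a dual value $\ge z-\epsilon e$.

Condition (N) holds whenever adding a constant vector to $K$ adds it to the primal objective. Conditions (S1) and (S2) are alternative forms of strong duality.

We shall need a standard cut-off. Second derivatives of a vector function are measured by the largest operator norm among its combinations with weights in $\Lambda$.

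LEMMA 1. *Let smooth maps $F,G$ have the same value and derivative at $w_0$, and let $\epsilon>0$. There is a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ near $w_0$ and supported within $\epsilon$ of $w_0$, such that $H=(1-\chi)F+\chi G$ satisfies*
$$\|\nabla^2H-(1-\chi)\nabla^2F-\chi\nabla^2G\|\le\epsilon .$$

PROOF: Take $w_0=0$ and $\chi(w)=\beta(\log|w|/\log\rho)$ with small $\rho>0$. Here $\beta$ is smooth and increases from $0$ to $1$ on $[1,2]$, being constant on either side. The first two derivatives of $\chi$ are $O(|w|^{-1}/|\log\rho|)$ and $O(|w|^{-2}/|\log\rho|)$. Since $G-F=O(|w|^2)$ and $\nabla(G-F)=O(|w|)$, the error is $O(1/|\log\rho|)$. □

Thus the germ of a strongly convex-concave kernel at a point can be replaced by that of any other with the same value and derivative there. The result is strongly convex-concave, and is unchanged outside a small ball.

## 3. SECTIONAL PAIRS

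THEOREM 1. (Fixed Weight.) *Let $n,m\ge2$, and let a sectional pair satisfy (W), (N) and either (S1) or (S2). Then there is exactly one $\lambda\in\Lambda$ such that, for all $x,h,v,g$,*
$$\lambda^Tz\ge\sup_Y\lambda^Th\quad(z\in P(x,h)),\qquad \lambda^Tz\le\inf_X\lambda^Tg\quad(z\in D(v,g)).\tag{1}$$
*Consequently every joint solution of every convex-concave kernel $K$ is a saddle point of $\lambda^TK$, and a strongly convex-concave kernel has at most one joint solution.*

*Conversely, for each $\lambda\in\Lambda$ the pair defined by the inequalities (1) satisfies all four conditions.*

Call $(x,h,z)$ a *primal triple* if it is a limit of triples $(x_N,h_N,z_N)$ for which $P(x_N,h_N)$ contains a vector $\le z_N$. The functions are required to converge locally uniformly. Define *dual triples* $(v,g,z)$ in the same way with $D$ and $\ge$.

LEMMA 2. *If $(x,h,z)$ is a primal triple, $(v,g,z')$ is a dual triple and $z<z'$, then $h(v)>g(x)$ is impossible.*

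PROOF: Both inequalities are open conditions, so we may assume that $z\in P(x,h)$ and $z'\in D(v,g)$. Suppose that $c=h(v)-g(x)>0$. The kernel
$$K(u,y)=g(u)-g(x)+h(y)-c$$
is convex-concave, with $K(x,\cdot)=h-c$ and $K(\cdot,v)=g$. By (N) it has a primal value $\le z$, and it has the dual value $z'$. This contradicts (W). □

LEMMA 3. *Let $x_0\in X^\circ$, $y_0\in Y^\circ$ and $z_0\in R^p$. Let $a:R^n\to R^p$ and $b:R^m\to R^p$ be linear maps of rank at most $2$. Then there are $\lambda,\mu\in\Lambda$ such that*
$$\big(x_0,\ v\mapsto z_0+\pi_\lambda b(v-y_0),\ z_0\big)\quad\text{and}\quad\big(y_0,\ u\mapsto z_0+\pi_\mu a(u-x_0),\ z_0\big)$$
*are a primal and a dual triple respectively.*

PROOF: We treat the primal triple. The dual one is symmetric, since the argument uses only (S1) or (S2).

Translate so that $x_0=0$ and $y_0=0$. Choose an $n\times m$ matrix $E$ such that $E^TE$ is the orthogonal projection onto the row space of $b$. Put
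$$K_N(x,y)=z_0+by+\Big[Nx^TEy+\frac{|x|^2}2-\frac{|y|^2}{2N}\Big]e .\tag{2}$$
Choose $L>0$ with $bv\le L|Ev|e$ for all $v$, and let $\epsilon_N=L^2/(2N^2)$. Given $v$, take $x=-LEv/(N|Ev|)$, or $x=0$ if $Ev=0$. For large $N$ this point lies in $X$, and
$$K_N(x,v)\le z_0+\epsilon_Ne .\tag{3}$$

We claim that there is a primal value $z_N\le z_0+4\epsilon_Ne$, at some $x_N$, such that no $v\in Y$ has $K_N(x_N,v)>z_N$.

Under (S1), take a joint solution $(x_N,y_N)$ and its payoff $z_N$. The function $K_N(\cdot,y_N)$ varies only along $e$, so (3) gives $z_N\le z_0+\epsilon_Ne$. Under (S2), inequality (3) excludes dual values $\ge z_0+2\epsilon_Ne$, and the absence of a gap gives $z_N$. This proves the claim.

By separation there is $\lambda_N\in\Lambda$ with $\lambda_N^TK_N(x_N,v)\le\lambda_N^Tz_N$ on $Y$. With $q_N=b^T\lambda_N+NE^Tx_N$, this gives
$$q_N^Tv+\frac{|x_N|^2}2-\frac{|v|^2}{2N}\le4\epsilon_N\qquad(v\in Y).$$
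Since $Y$ contains a ball about $0$, we get $x_N\to0$ and $q_N\to0$. Along a subsequence $\lambda_N\to\lambda$, and then $K_N(x_N,\cdot)\to z_0+\pi_\lambda b$ locally uniformly. □

We call $y_0$ the *centre* of the primal triple in Lemma 3, and $x_0$ the centre of the dual one. The weights found there may depend on all the data in an arbitrary way. The next lemma overcomes this dependence. Put
$$W=\{h(v)-z:\ (x,h,z)\text{ a primal triple},\ v\in Y^\circ\},$$
$$W'=\{g(x)-z:\ (v,g,z)\text{ a dual triple},\ x\in X^\circ\}.$$

LEMMA 4. *There are no $c\in W$ and $c'\in W'$ with $c>c'$.*

PROOF: Suppose that $c=h(v)-z>c'=g(x')-z'$, where $(x,h,z)$ is a primal triple and $(v',g,z')$ is a dual triple. Let $s=(c+c')/2$, and choose $\delta>0$ with $c-s=s-c'>2\delta e$.

Choose $x^*\in X^\circ$ different from $x,x'$, and $v^*\in Y^\circ$ different from $v,v'$. Put
$$z_1=z+\delta e,\qquad z_2=-Re,\qquad z_3=Re,\qquad z_4=z'-\delta e,$$
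where $R>0$ is so large that $z_2<z_1$ and $z_4<z_3$.

Let $M>0$. Lemma 3 gives dual triples $(v,g_1,z_1)$, $(v^*,g_3,z_3)$, primal triples $(x^*,h_2,z_2)$, $(x',h_4,z_4)$, and vectors $d_k=s-t_ke$ with $t_k$ real, such that
$$\begin{aligned}
g_1(x)&=z_1+d_1,& g_1(x^*)&=z_1-Md_1,\\
h_2(v)&=z_2-Md_2,& h_2(v^*)&=z_2+Md_2,\\
g_3(x^*)&=z_3+Md_3,& g_3(x')&=z_3-Md_3,\\
h_4(v^*)&=z_4-Md_4,& h_4(v')&=z_4+d_4 .
\end{aligned}$$
Indeed, in each row take the centre off the line through the two evaluation points. A linear map with values in $Rs$ can then be prescribed at both.

By Lemma 2, none of the following five vectors is $>0$:
$$\begin{aligned}
h(v)-g_1(x)&=c-s+(t_1-\delta)e,\\
h_2(v)-g_1(x^*)&=z_2-z_1+M(t_2-t_1)e,\\
h_2(v^*)-g_3(x^*)&=z_2-z_3+M(t_3-t_2)e,\\
h_4(v^*)-g_3(x')&=z_4-z_3+M(t_4-t_3)e,\\
h_4(v')-g(x')&=s-c'-(t_4+\delta)e .
\end{aligned}$$
The first and last give $t_1<-\delta$ and $t_4>\delta$. The other three give $t_4\le t_1+O(1/M)$, with a constant independent of $M$. For large $M$ this is a contradiction. □

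PROOF OF THEOREM 1: Define
$$\sigma(s)=\inf\{t:s-te\in W\},\qquad\sigma'(s)=\sup\{t:s-te\in W'\}.$$
Lemma 4 gives $\sigma'\le\sigma$.

Let $S$ be a finite set with $S=-S$, lying in a two-dimensional subspace of $R^p$. Apply Lemma 3 to maps $a,b$ onto that subspace, so large that $S\subset b(Y^\circ-y_0)$ and $S\subset a(X^\circ-x_0)$. We obtain $\lambda_S,\mu_S\in\Lambda$ with $\pi_{\lambda_S}S\subset W$ and $\pi_{\mu_S}S\subset W'$. Hence
$$\mu_S^Ts\le\sigma'(s)\le\sigma(s)\le\lambda_S^Ts\qquad(s\in S).$$
As $S=-S$, equality holds throughout.

It follows that $\sigma=\sigma'$ is linear, say $\sigma(s)=\lambda^Ts$. For each $s$, the number $\lambda^Ts$ is the value at $s$ of some member of $\Lambda$. So $\lambda\in\Lambda$ by separation. By definition $\sigma\le0$ on $W$ and $\sigma'\ge0$ on $W'$. This gives (1), first over the interiors and then, by continuity, over $X$ and $Y$.

Any weight satisfying (1) is nonpositive on $W$. We have shown that $W$ contains every $\pi_\lambda s$, so the weight is unique. At a joint solution, the inequalities (1) are the saddle inequalities for $\lambda^TK$.

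For the converse, (W), (N) and the bounds in (S2) are immediate. The saddle point of $\lambda^TK$ gives (S1) and the absence of a gap. □

In particular the pairs of [7, 18] with $\lambda$ left free cannot satisfy (W). The next result shows that the Wolfe pair with $\lambda$ frozen is the best pair of its kind.

COROLLARY 1. *Under the hypotheses of Theorem 1, let $z\in P(x,h)$ be local at $y\in R^m$, in the sense that $z\in P(x,\tilde h)$ for every smooth concave $\tilde h$ equal to $h$ near $y$. Then*
$$\lambda^Tz\ge\lambda^Th(y)+\sup_{v\in Y}(v-y)^T\nabla(\lambda^Th)(y).$$
*The corresponding statement holds for the dual.*

PROOF: Let $\ell$ be the affine map tangent to $h$ at $y$. Apply Lemma 1 to $F=\ell$ and $G=h$, and let $\chi=1$ on the ball of radius $r$ about $y$. Choose a smooth convex nondecreasing function $\theta$ with $\theta=0$ near $0$, $\theta(t)\le t$ for $t\ge0$, and $\theta'(t)=1$ for $t\ge r^2$. Then
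$$\tilde h(v)=H(v)-\epsilon\,\theta(|v-y|^2)e$$
is concave and equals $h$ near $y$. For fixed $v$ and small $\epsilon$ we have $\tilde h(v)\ge\ell(v)-\epsilon|v-y|^2e$. Apply (1) to $\tilde h$ and let $\epsilon\to0$. □

For $Y=R^m_+$ the corollary says that $y$ satisfies the Wolfe constraint for the weight $\lambda$, and that the Wolfe objective there is no worse than $z$ in that weight. So second and higher order terms give no better bounds, as long as weak duality is to cover all convex-concave kernels.

COROLLARY 2. (Matrix Games.) *Let $n=m\ge2$. Suppose that $P,D$ are defined only for affine sections, that (N) holds, and that (W) and one of (S1), (S2) hold with bi-affine kernels in place of the kernels named there. Then (1) holds for exactly one $\lambda\in\Lambda$.*

PROOF: The kernel in Lemma 2 is now affine. In (2) take $E=I$ and omit the two squares. Then $q_N\to0$ as before, and this implies $x_N\to0$. The rest is unchanged. □

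When $X$ and $Y$ are simplices, this covers square matrix games of order at least $3$ with vector payoffs.

## 4. POINTWISE PAIRS

We now allow mixed derivatives of every order, and drop (N).

DEFINITION 3: A *pointwise pair* assigns sets $P(K,w),D(K,w)\subset R^p$ of primal and dual values to each convex-concave kernel $K$ and point $w=(x,y)$. The sets depend only on $w$ and the germ of $K$ at $w$. A *joint solution* is a Pareto saddle point $w$ with $K(w)\in P(K,w)\cap D(K,w)$.

THEOREM 2. (Fixed Weight.) *Let $n,m\ge2$, and let a pointwise pair satisfy (W) and (S1). Then there is $\lambda\in\Lambda$ such that every joint solution of every strongly convex-concave kernel $K$ is the saddle point of $\lambda^TK$.*

PROOF: Consider the jets $(w,K(w),K_x(w),K_y(w))$ at joint solutions of strongly convex-concave kernels, and let $\mathcal J$ be the closure of this set. For jets $j=(w,z,A,B)$ and $j'=(w',z',A',B')$, write $\Delta x=x'-x$, and similarly $\Delta y,\Delta z$. Define their *gaps* to be
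$$A'\Delta x+B\Delta y-\Delta z\qquad\text{and}\qquad\Delta z-A\Delta x-B'\Delta y .\tag{4}$$
Exchanging $j$ and $j'$ exchanges the gaps.

*Step 1. If $j,j'\in\mathcal J$, $z<z'$, $\Delta x\ne0$ and $\Delta y\ne0$, then the gaps are not both positive multiples of $e$.*

Suppose that they are $\alpha e$ and $\beta e$ with $\alpha,\beta>0$. Let $\xi$ be an affine function on $R^n$ with $\xi(x)=0$ and $\xi(x')=1$. The scalar kernel
$$k(u,v)=\kappa(\xi(u))+\epsilon(|u|^2-|v|^2)$$
has gaps $\kappa'(1)-\kappa(1)+\kappa(0)$ and $\kappa(1)-\kappa(0)-\kappa'(0)$ at $w,w'$, each increased by $\epsilon|w'-w|^2$. For small $\epsilon>0$ we can choose a smooth convex $\kappa$ so that these equal $\alpha$ and $\beta$.

Subtracting the jets of $ke$ leaves two jets with zero gaps, and these belong to a bi-affine map. Indeed, for each component one needs a matrix $Q$ with $Q\Delta y=(A'-A)^T$ and $\Delta x^TQ=B'-B$. It exists because $(A'-A)\Delta x=(B'-B)\Delta y$. The values then match because the first gap vanishes.

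So some strongly convex-concave kernel has the jets $j,j'$. After a small compactly supported perturbation, it has the jets of two actual joint solutions with strictly ordered values. By Lemma 1 we may give it their germs. This contradicts (W).

*Step 2. Tests.* Let $w=(x,y)$ be an interior point, let $z\in R^p$, and let $a,b$ be linear maps. Apply (S1) to
$$K(u,v)=z+a(u-x)+b(v-y)+\tfrac N2\big(|u-x|^2-|v-y|^2\big)e .$$
For large $N$ its Pareto saddle points are $(x-a^T\mu/N,\ y+b^T\lambda/N)$ with $\mu,\lambda\in\Lambda$. Letting $N\to\infty$, we find $\mu,\lambda$ with $(w,z,\pi_\mu a,\pi_\lambda b)\in\mathcal J$. We call such a jet, together with its data, a *test*.

Suppose that two tests with $z<z'$, $\Delta x\neq0$ and $\Delta y\ne0$ satisfy
$$a\Delta x=0,\quad b\Delta y=-ts,\quad a'\Delta x=ts+\Delta z,\quad b'\Delta y=\Delta z ,$$
where $s\in R^p$ and $t\in R$. We say that they are *linked with parameter $t$*. Their second gap is $(\lambda'^T\Delta z)e>0$, and their first is $[t(\lambda-\mu')^Ts-\mu'^T\Delta z]e$. By Step 1,
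$$t(\lambda-\mu')^Ts\le\mu'^T\Delta z .\tag{5}$$

*Step 3. The weights of tests agree.* Let $j_0,j_4$ be tests in which $a_0,a_4$ have rank at most $1$, and let $s\ne0$ lie in the ranges of both $b_0$ and $b_4$. We show that $\lambda_0^Ts=\lambda_4^Ts$.

Choose small $t,t'>0$, and interior points $w_1,w_3$ with $x_1\ne x_3$ and $y_1\neq y_3$, such that
$$0\ne x_1-x_0\in\ker a_0,\quad b_0(y_1-y_0)=-ts,\qquad 0\ne x_3-x_4\in\ker a_4,\quad b_4(y_3-y_4)=t's .$$
Choose an interior point $w_2$ so that no three consecutive points of $x_0,\dots,x_4$, or of $y_0,\dots,y_4$, are collinear. Fix $z_2$ below both $z_0$ and $z_4$, and put $z_1=z_0+\delta e$, $z_3=z_4+\delta e$ with $\delta>0$.

The maps $a_k,b_k$ for $k=1,2,3$ can be prescribed on the two adjacent steps. Hence there are tests such that $(j_0,j_1)$, $(j_2,j_1)$, $(j_2,j_3)$ and $(j_4,j_3)$ are linked with parameters $t,-M,M$ and $-t'$. Dividing the four inequalities (5) by $t,M,M,t'$ and adding gives
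$$\lambda_0^Ts\le\lambda_4^Ts+\delta/t+\delta/t'+O(1/M).$$
Let $M\to\infty$ and $\delta\to0$, and then exchange $j_0$ and $j_4$. This proves the equality.

So there is a function $\sigma$ with $\lambda^Ts=\sigma(s)$ for every test with $\operatorname{rank}a\le1$ and every $s$ in the range of $b$. Taking $a=0$ and $b$ of rank $2$ shows, as in Theorem 1, that $\sigma$ is linear and is given by a member of $\Lambda$.

Symmetrically there is a linear $\sigma'$ with $\mu^Ts=\sigma'(s)$ whenever $\operatorname{rank}b\le1$ and $s$ is in the range of $a$. Now link two tests with $\Delta z=e$ and all maps of rank at most $1$. Then (5) reads $t\sigma(s)\le t\sigma'(s)+1$ for every real $t$. Hence $\sigma=\sigma'$.

*Step 4.* Let $(w,z,A,B)$ be the jet at a joint solution. Let $w'$ be an interior point with $\Delta x\ne0$ and $\Delta y\neq0$. Take a test at $w'$ with value $z+\delta e$ and maps of rank at most $1$ satisfying $a'\Delta x=-B\Delta y$ and $b'\Delta y=-A\Delta x$. The gaps are
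$$[\sigma(B\Delta y)-\delta]e\qquad\text{and}\qquad[\delta-\sigma(A\Delta x)]e .$$
If $\sigma(A\Delta x)<\sigma(B\Delta y)$, a nonzero $\delta$ between these two numbers contradicts Step 1. Therefore $\sigma(A\Delta x)\ge\sigma(B\Delta y)$, and by continuity this holds for all $w'\in X\times Y$. Taking $\Delta y=0$ and then $\Delta x=0$ gives the first order conditions for a saddle point of $\sigma\circ K$. They are sufficient because $K$ is convex-concave. □

## 5. PAIRS WITH FINITELY MANY POINTS

With several sections the weight need not be fixed. Take $C=R^p_+$ and $X,Y$ compact. Let the primal values be the vectors $z\ge(\max_yK^i(x,y))_i$. Let the dual values be those $z$ for which
$$\mu^Tz\le\min_x\sum_i\mu^iK^i(x,v_i)$$
for some $\mu\in\Lambda$ and $v_1,\dots,v_p\in Y$. This is the robust duality of [1] in vector form. Weak duality is immediate, and separation with the minimax theorem shows that there is no gap. But the common values are in general not saddle values. We show that this defect cannot be repaired.

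Let $X=R^n$ and $Y=R^m$. Fix a kernel $K_0$ and a closed ball $\Omega\subset R^n\times R^m$. Let $\mathcal E$ be the Fréchet space of kernels supported in $\Omega$. Let $\mathcal U$ be a nonempty open subset of $K_0+\mathcal E$ whose members $K$ are strongly convex-concave, with the saddle point $w(K,\lambda)$ of $\lambda^TK$ interior to $\Omega$ for every $\lambda\in\Lambda$. Every strongly convex-concave kernel lies in such a set. Write $z(K,\lambda)=K(w(K,\lambda))$.

DEFINITION 4: A *finite pair* has sets of values $P(K),D(K)$ of one of the following two types.

(a) $P(K)$ is the union, over all finite lists, of sets $P(K;x_1,\dots,x_k)$ which depend only on the $x_i$ and the sections $K(x_i,\cdot)$. Likewise $D(K)$ is the union of sets $D(K;v_1,\dots,v_k)$ which depend only on the $v_i$ and the sections $K(\cdot,v_i)$.

(b) $P(K)$ and $D(K)$ are unions of sets which depend only on finitely many points $w_1,\dots,w_k$ and the germs of $K$ at them.

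The pair is *definable* if, for each $k$, the relations $z\in P(K;\dots)$ and $z\in D(K;\dots)$ define Souslin (analytic) sets of triples (kernel in $\mathcal U$, list, $z$).

Any pair given by Borel conditions in finitely many auxiliary real variables is definable. We use three facts about Polish spaces [11, 8.26, 8.41, 21.6]:

- Souslin sets have the Baire property.
- A nonmeagre set with the Baire property is comeagre in some nonempty open set.
- A set with the Baire property in a product is meagre exactly when its sections over a comeagre set of base points are meagre (Kuratowski-Ulam).

THEOREM 3. (Failure of Strong Duality.) *Let $n,m\ge p-1$, and consider a definable finite pair. Assume weak duality for the kernels in $\mathcal U$ in case (a), and for all convex-concave kernels in case (b). Then for every $K$ outside a meagre subset of $\mathcal U$, the set*
$$\{\lambda\in\Lambda:\ z(K,\lambda)\in P(K)\cap D(K)\}$$
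*is meagre in $\Lambda$.*

PROOF: We may restrict $\lambda$ to the relative interior of $\Lambda$. Let $Q=Q_x\times Q_y\subset\Omega$ be a closed rational box, and $Q'$ an open rational box whose closure is interior to $Q$.

Let $S$ be the set of $(K,\lambda)$ such that $w=(x,y)=w(K,\lambda)$ lies in $Q'$ and $z(K,\lambda)$ is a primal and a dual value for lists of the following kind:

- in case (a), no $x_i\ne x$ lies in $Q_x$ and no $v_i\neq y$ lies in $Q_y$;
- in case (b), no $w_i\ne w$ lies in $Q$.

Countably many such Souslin sets $S$ cover all $(K,\lambda)$ with a common value. By the Kuratowski-Ulam theorem it suffices to show that each $S$ is meagre.

Suppose that $S$ is not meagre. Fix a smooth function $\chi$ supported in $Q$ and equal to $1$ on $Q'$. The kernels $\chi\ell$ with $\ell$ affine form a finite-dimensional, hence complemented, subspace of $\mathcal E$. So for some kernel $K$, the set of $(\ell,\lambda)$ with $(K+\chi\ell,\lambda)\in S$ is comeagre in a nonempty open set.

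We describe these pairs $(\ell,\lambda)$ by their *saddle jets*
$$j=(w,z,A,B,\lambda),\qquad\lambda^TA=0,\quad\lambda^TB=0 .$$
The map $\ell=\ell_j$ is the affine map for which $K+\ell$ has value $z$ and derivative $(A,B)$ at $w$. This correspondence is a homeomorphism onto an open subset of the manifold of saddle jets. Put $K_j=K+\chi\ell_j$. We have obtained a nonempty open set $O$ of saddle jets, with $w\in Q'$ and $K_j\in\mathcal U$, and a comeagre subset $O^*$ on which $(K_j,\lambda)\in S$. Jets with $\operatorname{rank}A=\operatorname{rank}B=p-1$ are dense in $O$.

*Case (a).* For $j_1,j_2\in O$ define the affine map
$$\ell(x,y)=\ell_{j_1}(x_1,y)+\ell_{j_2}(x,y_2)-\ell_{j_1}(x_1,y_2).$$
It equals $\ell_{j_1}$ when $j_1=j_2$. After shrinking $O$, we may therefore assume that $K+\ch\ell$, that is $K+\chi\ell$, always belongs to $\mathcal U$.

The condition $\ell_{j_1}(x_1,y_2)=\ell_{j_2}(x_1,y_2)$ can be written
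$$z_2-z_1=\Theta,\qquad\Theta=B_1\Delta y+A_2\Delta x+K(w_2)-K(w_1)-K_y(w_1)\Delta y-K_x(w_2)\Delta x ,\tag{6}$$
where $(\Delta x,\Delta y)=w_2-w_1$. Let $\mathcal M$ be the set of pairs in $O\times O$ which satisfy (6) with $\Theta>0$.

The set $\mathcal M$ is not empty. Start from two jets in $O$ with the same $w$ and $z$, with $\lambda_1\neq\lambda_2$, and with $B_1,A_2$ of rank $p-1$. The ranges of $B_1$ and $A_2$ are distinct hyperplanes, so $B_1\eta+A_2\xi=e$ for some $\xi,\eta$. Move $w_2$ by $t(\xi,\eta)$ and define $z_2$ by (6). Then $\Theta=te+O(t^2)>0$ for small $t>0$.

The set $\mathcal M$ is locally compact. Since $\Theta$ does not involve $z_1$ or $z_2$, equation (6) can be solved for either of them, and so both projections $\mathcal M\to O$ are open. The preimages of $O^*$ are thus comeagre in $\mathcal M$. Hence there is $(j_1,j_2)\in\mathcal M$ with both jets in $O^*$.

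The kernel $K+\chi\ell$ has the same section at $x_1$ as $K_{j_1}$, and the same section at $y_2$ as $K_{j_2}$. The other sections in the two lists miss $Q$, and are common to all three kernels. So $K+\chi\ell$ has the primal value $z_1$ and the dual value $z_2>z_1$. This contradicts weak duality.

*Case (b).* Take $j_0=(w_0,z_0,A,B,\lambda_0)\in O$ with $A,B$ of rank $p-1$. Let $\Pi_A,\Pi_B$ be the orthogonal projections onto their null spaces, and put
$$T(w_0+(\xi,\eta))=z_0+A\xi+B\eta+\tfrac12\big(|A\xi|^2+|\Pi_A\xi|^2-|B\eta|^2-|\Pi_B\eta|^2\big)e .$$
This kernel is strongly convex-concave. The saddle point of $\lambda^TT$ has $\Pi_A\xi=0$, $\Pi_B\eta=0$ and $B\eta=-A\xi=s$, where $s$ is the orthogonal projection of $\lambda$ onto $\lambda_0^\perp$. So every saddle value of $T$ equals $z_0$, while the saddle point differs from $w_0$ when $\lambda\ne\lambda_0$.

By Lemma 1 there is a strongly convex-concave kernel $\hat K$ equal to $T$ near $w_0$ and to $K_{j_0}$ outside $Q'$. It has two saddle jets in $O$, at distinct points, with the same value $z_0$. Since $O^*$ is dense in $O$, there are $j_1,j_2\in O^*$ arbitrarily close to these with $z_1<z_2$.

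A small perturbation of $\hat K$ inside $Q'$ has the jets $j_1,j_2$. By Lemma 1 we may give it the germs of $K_{j_1}$ at $w_1$ and of $K_{j_2}$ at $w_2$. The other points of the two lists lie outside $Q$, where all these kernels agree. The resulting convex-concave kernel has the primal value $z_1$ and the dual value $z_2>z_1$, again a contradiction. □

## 6. SELF DUALITY

Let $X=Y$ and $n=m\ge2$. A kernel is *skew symmetric* if $K(y,x)=-K(x,y)$. The self duality theorems of [7, 14] concern joint solutions for such kernels. These kernels already determine the weight.

THEOREM 4. (Self Duality.) *Let a sectional pair satisfy (W), and suppose that*
$$P(x,h+c)=P(x,h)+c,\qquad D(v,g+c)=D(v,g)+c$$
*for all $c\in R^p$. If every skew symmetric, strongly convex-concave quadratic kernel has a joint solution, then (1) holds for exactly one $\lambda\in\Lambda$.*

PROOF: Condition (N) holds, so Lemma 2 is available. We first prove Lemma 3 in the case $y_0=x_0$. Translate $x_0$ to $0$. By the hypothesis on constants we may take $z_0=0$.

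Let $J$ be the rotation through a right angle on a plane containing the row space of $b$, and zero on the orthogonal complement of that plane. The kernel
$$K_N(x,y)=b(y-x)+\Big[Nx^TJy+\frac{|x|^2-|y|^2}{2N}\Big]e$$
is skew symmetric and strongly convex-concave.

A joint solution $(x_N,y_N)$, with weights $\mu_N,\lambda_N$, is the unique saddle point on $X\times Y$ of the scalar function
$$\lambda_N^Tby-\mu_N^Tbx+Nx^TJy+(|x|^2-|y|^2)/(2N).$$
The critical point of this function solves
$$x/N+NJy=b^T\mu_N,\qquad NJ^Tx-y/N=-b^T\lambda_N .$$
Both of its components lie in the chosen plane, and are $O(1/N)$. For large $N$ it is interior, and so equals $(x_N,y_N)$. Along a subsequence,
$$K_N(x_N,y_N)\to0,\qquad K_N(x_N,\cdot)\to\pi_\lambda b,\qquad K_N(\cdot,y_N)\to-\pi_\mu b .$$
This gives the primal triple, and taking $b=-a$ gives the dual one.

In Lemma 4, each centre had only to lie off the line through two evaluation points. The centres are now $v,x^*,v^*,x'$. Since $c>c'$ is an open condition, we may move $v$ and $x'$ slightly so that $v\ne x$ and $x'\ne v'$. We then choose $x^*$ and $v^*$ so that no three consecutive points of
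$$x,\ v,\ x^*,\ v^*,\ x',\ v'$$
are collinear. The proofs of Lemma 4 and Theorem 1 now apply unchanged. □

REMARK 1. Weak duality must be assumed beyond the skew symmetric kernels. Let $P(x,h)=\{h(x)\}$ when no $v\in Y$ has $h(v)>h(x)$, let it be empty otherwise, and define $D$ symmetrically. For a skew symmetric kernel all values are then $0$. If the kernel is strongly convex-concave, every weight gives a joint solution.

REMARK 2. We do not know whether (N) can be omitted from Theorem 1. Pairs which use mixed derivatives along an entire section are not covered by our results.
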